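# Counting Restarts: A Short Proof of the Complete Characterization of Linearly Convergent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer can inherit a worst-case guarantee if it is built by perturbing a classical method. Martin, Manchester and Furieri showed that exponentially decaying perturbations preserve linear convergence, at a rate governed by how often they are injected. For monotone Lipschitz baselines, they also showed that such perturbations generate every regular linearly convergent algorithm. We give a shorter, self-contained proof with the same hypotheses, rates and polynomial degrees. We treat each perturbation as a restart of the baseline, and divide the distance to the fixed points by a weight that counts the restarts. One inequality then covers monotone and non-monotone baselines at every iteration. It gives explicit constants, shows in what sense the guarantee is uniform in the initial state, and extends to aperiodic perturbations.

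## 1 Introduction

An optimization algorithm that runs in real time must be fast on typical problems and reliable on all of them. Learning to optimize (L2O) pursues the first goal by training update rules on data [1]. The second can be enforced by falling back on a classical method when a learned step is unsafe [3], or by limiting the size of the learned deviations [2].

Such restrictions might exclude useful algorithms. The work [9] shows that, for smooth objectives, adding square-summable terms to gradient descent produces exactly the square-sum convergent algorithms. Martin, Manchester and Furieri [10] obtain the counterpart for linear convergence. Their Theorem 1 bounds the rate of a baseline that is perturbed every $N$ steps. Their Theorem 2 combines the case $N=1$ with a completeness result. The later work [8] gives a local version for Krasnosel'skii–Mann iterations and takes its rate estimate from [7].

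Most of the proof in [10] is spent on the rate bound, which is obtained in five steps:

1. For monotone baselines, the recursion is unrolled into a convolution and summed by Faulhaber's formula.
2. General baselines are split into two cases, according to whether one step is certified to contract.
3. In the harder case, the first step is applied to a subsampled recursion driven by the $N$-th power of the baseline.
4. An argument by contradiction shows that this power has no new fixed points.
5. A separate estimate recovers the iterates between samples.

To our knowledge, no simpler proof of the general statement has appeared. Our goal is to replace these five steps with one induction.

The ideas we use have classical sources. Propagating errors through a contraction by the triangle inequality goes back at least to Ostrowski [11]. The extra factor $t$ that arises when the errors decay at the contraction rate is noted in [7]. Charging a constant factor for each interruption of an exponentially stable evolution is the device behind average dwell-time bounds for switched systems [4]. Here we charge that factor at the *start* of each unperturbed stretch, so that finished and unfinished stretches obey the same inequality.

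*Contributions:* First, we prove the rate bound of [10] by a single induction, with an explicit constant and none of the five steps above. Second, we deduce the characterization. Its completeness half rests on a short residual estimate from [10], which we reprove and use in both directions. We also clarify one clause of [10, Theorem 2], which is true as proved there but false if read uniformly in the initial state. Finally, we apply the same induction to perturbations that are injected at irregular times or at every step.

*Notation:* We let $\mathbb N=\{0,1,\dots\}$, fix a norm $|\cdot|$, and put $\operatorname{dist}(x,S)=\inf_{z\in S}|x-z|$. Bold letters denote sequences, and $\xi_{t:0}=(\xi_t,\dots,\xi_0)$. As in [10], $\mathcal P_m$ consists of the polynomials $p$ of degree at most $m$ that are positive and non-decreasing for $t\ge0$ and satisfy $p(1)\ge1$. For $\gamma\in(0,1)$, we write $\mathbf x\in\ell_{exp}(m,\gamma)$ if $|x_t|\le q(t)\gamma^t$ for some $q\in\mathcal P_m$ and all $t\in\mathbb N$. This class is a vector space, and it grows with $m$.

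## 2 Problem formulation

Let $\mathcal F$ be a class of objectives, for instance composite functions $F=f+g$ with $f$ smooth and $g$ convex. No property of $\mathcal F$ will be needed. A *baseline algorithm* is an iteration

$$\xi_{t+1}=\pi(F,\xi_t),\qquad \xi_0\in\mathbb R^n, \tag{1}$$

whose non-empty set of fixed points $\mathtt{Fix}_\pi$ encodes the minimizers of $F$. We omit $F$ when it is fixed, and write $\pi^h$ for the $h$-fold composition of $\pi$. The *augmented algorithm* $\boldsymbol\nu$ is

$$\xi_{t+1}=\pi(F,\xi_t)+v_t(F,\xi_{t:0}). \tag{2}$$

A *run* of an algorithm is its trajectory for one pair $(F,\xi_0)$. Along a run, we write

$$\delta_t=\operatorname{dist}(\xi_t,\mathtt{Fix}_\pi),\qquad u_t=\xi_{t+1}-\xi_t .$$

The characterization answers the following question.

*Which signals $\mathbf v$ preserve the linear convergence of (1), and which algorithms do they produce?*

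**Definition 1** ([10])**.** An algorithm $\xi_{t+1}=\sigma_t(F,\xi_{t:0})$ belongs to $\mathtt{pExp}(m,\gamma)$, where $\gamma\in(0,1)$, if there is a $p\in\mathcal P_m$ such that every run satisfies

$$\delta_t\le p(t)\gamma^t\delta_0,\qquad t\in\mathbb N. \tag{3}$$

It belongs to $\mathtt{Exp}(\gamma)$, and is called *monotone*, if one can take $p(1)=1$.

## 3 A short proof of the characterization

Suppose that the baseline satisfies (3) with polynomial $p$. We may restart it from any iterate $\xi_s$ of (2). The triangle inequality then gives

$$\delta_t\le p(t-s)\gamma^{t-s}\delta_s+\big|\xi_t-\pi^{t-s}(\xi_s)\big|,\qquad s<t. \tag{4}$$

This is the only property of $\pi$ needed for our first result, which is [10, Theorem 1] with an explicit bound.

**Theorem 1.** *Let $\pi\in\mathtt{pExp}(m,\gamma)$ with polynomial $p$, and let $N\ge1$ be an integer with $\rho=p(N)\gamma^N<1$. Suppose that $|w_k|\le q(k)\rho^k$ for all $k\in\mathbb N$, where $q$ is non-negative and non-decreasing. In (2), set $v_{kN-1}=w_{k-1}$ for $k\ge1$, and $v_t=0$ at all other times. Then*

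$$\delta_t\le p(N)^{\lceil t/N\rceil}\,\gamma^t\left(\delta_0+\frac{t\,q(t)}{\rho}\right),\qquad t\in\mathbb N. \tag{5}$$

*In particular, $\mathbf w\in\ell_{exp}(m,\rho)$ implies $\boldsymbol\delta\in\ell_{exp}\big(m+1,\sqrt[N]{p(N)}\,\gamma\big)$.*

The proof is in Appendix A. It divides (4) by the weight $p(N)^{\lceil t/N\rceil}\gamma^t$, with $s$ the last restart before $t$. Each restart multiplies the weight by $p(N)$, which accounts for the slower rate. Each perturbation adds at most $q(t)/\rho$ to the weighted distance, which accounts for the extra degree.

Completeness concerns algorithms whose steps decay along with their distance to $\mathtt{Fix}_\pi$.

**Definition 2** ([10])**.** An algorithm in $\mathtt{pExp}(m,\gamma)$ is *regular* if $\mathbf u\in\ell_{exp}(m,\gamma)$ on every run.

The next result is the characterization [10, Theorem 2], with the dependence on the initial state written out.

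**Theorem 2.** *Let $\pi\in\mathtt{Exp}(\gamma)$, let $\pi(F,\cdot)$ be Lipschitz for each $F\in\mathcal F$, and let $m\in\mathbb N$.*

*(i) For every regular $\boldsymbol\sigma\in\mathtt{pExp}(m,\gamma)$, there is an augmentation such that (2) has the same runs as $\boldsymbol\sigma$, and $\mathbf v\in\ell_{exp}(m,\gamma)$ on each of them.*

*(ii) Conversely, consider a run of (2) with $|v_t|\le q(t)\gamma^t$ for some $q\in\mathcal P_m$. It converges linearly with rate $\gamma$:*

$$\delta_t\le\left(\delta_0+\frac{t\,q(t)}{\gamma}\right)\gamma^t,\qquad t\in\mathbb N. \tag{6}$$

*Moreover, both $\boldsymbol\delta$ and $\mathbf u$ belong to $\ell_{exp}(m+1,\gamma)$.*

*(iii) If a single $q\in\mathcal P_m$ gives $|v_t|\le q(t)\gamma^t\delta_0$ on all runs, then $\boldsymbol\nu\in\mathtt{pExp}(m+1,\gamma)$.*

The proof is in Appendix B. We make three comments on the statement.

First, the degree $m+1$ is optimal. Take $\pi(\xi)=\gamma\xi$ on $\mathbb R$, which is gradient descent on $x^2/2$ with step size $1-\gamma$. From $\xi_0=0$, the signal

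$$v_t=\big((t+1)^{m+1}-t^{m+1}\big)\gamma^{t+1}$$

produces $\xi_t=t^{m+1}\gamma^t$, and $\mathbf v\in\ell_{exp}(m,\gamma)$.

Second, [10] words its converse as linear convergence of $\boldsymbol\nu$ in the sense of Definition 1. What is proved there is $\boldsymbol\delta\in\ell_{exp}(m+1,\gamma)$, with a polynomial that depends on $\delta_0$, and this is contained in (ii). The literal inequality (3) cannot hold for arbitrary $\mathbf v\in\ell_{exp}(m,\gamma)$, because the example above has $\delta_0=0<\delta_1$. Part (iii) recovers (3) by scaling the perturbation with $\delta_0$.

Third, this scaling loses nothing when all the hypotheses are uniform. Suppose that $\pi$ has one Lipschitz constant $L$ on $\mathcal F$. Suppose also that $\boldsymbol\sigma$ satisfies (3) with $p_\sigma\in\mathcal P_m$, and that $|u_t|\le r(t)\gamma^t\delta_0$ on all its runs, with $r\in\mathcal P_m$. By inequality (B.1) below, the augmentation in (i) then meets the hypothesis of (iii) with $q=r+(1+L)p_\sigma$.

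### 3.1 Results for other perturbation schedules

The two corollaries below are not needed for the characterization. They show that the induction of Appendix A does not depend on periodicity. Both apply to Nesterov's method on $\beta$-smooth, $\mu$-strongly convex functions, which is Lipschitz and satisfies (3) with a constant polynomial [6, 10].

In the first corollary, the injection times are arbitrary and may be chosen online.

**Corollary 1.** *Let $\pi$ satisfy (3) with $p\equiv C\ge1$. Consider a run of (2) with $|v_t|\le q(t)\gamma^t$, where $q\in\mathcal P_m$, and let $K_t$ be the number of $j<t$ with $v_j\neq0$. Then*

$$\delta_t\le C^{K_t+1}\gamma^t\left(\delta_0+\frac{t\,q(t)}{\gamma}\right).$$

*In particular, if $K_t=O(\log t)$, then $\boldsymbol\delta\in\ell_{exp}(m',\gamma)$ for some $m'$.*

**Proof.** Let $R=\{0\}\cup\{j+1:v_j\ne0\}$. Let $k(t)\le K_t+1$ be the number of elements of $R$ smaller than $t$, and put $W_t=C^{k(t)}\gamma^t$, so that $W_0=1$. For $t\ge1$, let $s$ be the largest of these elements. Then

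$$W_t=C\gamma^{t-s}W_s,\qquad \xi_t=\pi^{t-s}(\xi_s)+v_{t-1},\qquad |v_{t-1}|\le W_t\,q(t)/\gamma .$$

Hence (4) gives (A.1) with $b=q/\gamma$, and the induction that follows (A.1) gives the bound. If $K_t=O(\log t)$, then $C^{K_t}$ is bounded by a polynomial. ∎

The second corollary allows a perturbation at every step. It is an instance of the classical robustness of exponentially stable Lipschitz systems, which is usually derived from a converse Lyapunov theorem; see [5] for continuous time.

**Corollary 2.** *Let $\pi$ satisfy (3) and be $L$-Lipschitz, with $L\ge1$. On every run of (2) with $\mathbf v\in\ell_{exp}(m,\gamma)$, we have $\boldsymbol\delta\in\ell_{exp}(m+1,\lambda)$ for all $\lambda\in(\gamma,1)$.*

**Proof.** Let $|v_t|\le q(t)\gamma^t$ with $q\in\mathcal P_m$. Since $\sqrt[N]{p(N)}\to1$, we can choose $N$ with $\sqrt[N]{p(N)}\,\gamma\le\lambda$. Take $W_t$ and $s$ as in Appendix A. The errors $e_j=|\xi_j-\pi^{j-s}(\xi_s)|$ satisfy $e_s=0$ and $e_{j+1}\le Le_j+|v_j|$. As $t-s\le N$, it follows that

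$$e_t\le NL^Nq(t)\gamma^{t-N}\le b(t)W_t,\qquad\text{where } b=N(L/\gamma)^Nq .$$

Hence (4) gives (A.1), and the same induction yields $\delta_t\le p(N)\lambda^t\big(\delta_0+t\,b(t)\big)$. ∎

## 4 Conclusion

The characterization of Martin, Manchester and Furieri follows from two inequalities. One compares the weighted distance at any time with its value at the last restart. The other bounds the difference between the step and the perturbation. The resulting polynomial is explicit and has optimal degree, and the same induction handles other injection schedules. A natural next question is how to choose the schedule for a finite iteration budget, where the constants in Corollaries 1 and 2 matter as much as the rates.

## References

[1] M. Andrychowicz, M. Denil, S. Gomez, M. W. Hoffman, D. Pfau, T. Schaul, B. Shillingford, and N. de Freitas. Learning to learn by gradient descent by gradient descent. *Advances in Neural Information Processing Systems*, 29, 2016.

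[2] S. Banert, J. Rudzusika, O. Öktem, and J. Adler. Accelerated forward-backward optimization using deep learning. *SIAM Journal on Optimization*, 34(2):1236–1263, 2024.

[3] H. Heaton, X. Chen, Z. Wang, and W. Yin. Safeguarded learned convex optimization. *Proceedings of the AAAI Conference on Artificial Intelligence*, 37:7848–7855, 2023.

[4] J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. *Proceedings of the 38th IEEE Conference on Decision and Control*, 1999.

[5] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

[6] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[7] J. Liang, J. Fadili, and G. Peyré. Convergence rates with inexact non-expansive operators. *Mathematical Programming*, 159:403–434, 2016. arXiv:1404.4837.

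[8] A. Martin and G. Belgioioso. Learning to accelerate Krasnosel'skii–Mann fixed-point iterations with guarantees. arXiv:2601.07665, 2026.

[9] A. Martin and L. Furieri. Learning to optimize with convergence guarantees using nonlinear system theory. *IEEE Control Systems Letters*, 8:1355–1360, 2024.

[10] A. Martin, I. R. Manchester, and L. Furieri. Learning to optimize with guarantees: A complete characterization of linearly convergent algorithms. arXiv:2508.00775, 2025.

[11] A. M. Ostrowski. The round-off stability of iterations. *Zeitschrift für Angewandte Mathematik und Mechanik*, 47:77–81, 1967.

## Appendix A. Proof of Theorem 1

Put $P=p(N)\ge1$, $W_t=P^{\lceil t/N\rceil}\gamma^t$ and $b=q/\rho$. Given $t\ge1$, let $s$ be the largest multiple of $N$ with $s<t$. Since $t-s\le N$, we have $p(t-s)\gamma^{t-s}\le P\gamma^{t-s}=W_t/W_s$.

No multiple of $N$ lies strictly between $s$ and $t$, so $\xi_t=\pi^{t-s}(\xi_s)+v_{t-1}$. Also $|v_{t-1}|\le b(t)W_t$. Indeed, $v_{t-1}=0$ unless $t=kN$, and in that case $W_t=\rho^k$ and $|v_{t-1}|\le q(k-1)\rho^{k-1}$. Dividing (4) by $W_t$ therefore gives

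$$\frac{\delta_t}{W_t}\le\frac{\delta_s}{W_s}+b(t). \tag{A.1}$$

Since $W_0=1$ and $s\,b(s)+b(t)\le t\,b(t)$, strong induction on $t$ yields $\delta_t/W_t\le\delta_0+t\,b(t)$. This is (5).

The last assertion follows because $W_t\le P\big(\sqrt[N]{P}\,\gamma\big)^t$, and $P\big(1+\delta_0+t\,b(t)\big)\in\mathcal P_{m+1}$ whenever $q\in\mathcal P_m$. ∎

## Appendix B. Proof of Theorem 2

Fix $F$, and let $L$ be a Lipschitz constant of $\pi$. On any run of (2), every $z\in\mathtt{Fix}_\pi$ satisfies

$$u_t-v_t=\pi(\xi_t)-\xi_t=\big(\pi(\xi_t)-\pi(z)\big)+(z-\xi_t).$$

Taking norms and then the infimum over $z$ gives

$$|u_t-v_t|\le(1+L)\,\delta_t. \tag{B.1}$$

(i) Take $v_t(F,\xi_{t:0})=\sigma_t(F,\xi_{t:0})-\pi(F,\xi_t)$, so that (2) is the recursion defining $\boldsymbol\sigma$. By hypothesis, $\boldsymbol\delta$ and $\mathbf u$ belong to $\ell_{exp}(m,\gamma)$. By (B.1), so does $\mathbf v$.

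(ii) Apply Theorem 1 with $N=1$, for which $p(N)=1$, $\rho=\gamma$ and $\mathbf w=\mathbf v$. This gives (6), so $\boldsymbol\delta\in\ell_{exp}(m+1,\gamma)$. By (B.1), also $\mathbf u\in\ell_{exp}(m+1,\gamma)$.

(iii) The same application, with $\delta_0q$ in place of $q$, gives (3) with the polynomial $1+t\,q(t)/\gamma\in\mathcal P_{m+1}$. ∎
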